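# The oracle complexity of dual decomposition for stochastic optimization problems with dominance constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider concave stochastic optimization problems with second order dominance constraints. We count the subproblems of the split-variable dual that any method must solve to reach accuracy $\varepsilon$ in the objective and in the constraints, when the number of scenarios is unrestricted. For fixed reference outcomes, and decision outcomes of $\mathcal L_p$-diameter at most one with $1<p\le\infty$, we determine this number up to a constant factor as $\varepsilon\to0$. It is governed by the concentration functions of the reference outcomes. For $p=\infty$ its order ranges from $\varepsilon^{-1}$ to $\varepsilon^{-2}$, and the truncation required by the uniform dominance condition always produces the worst order. For $p=1$ no finite bound exists at small $\varepsilon$.

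**Key words.** Stochastic Programming – Stochastic Dominance – Decomposition – Oracle Complexity – Lower Bounds

## 1. Introduction

A decomposition method replaces a difficult problem by a sequence of simpler ones. We ask how long this sequence has to be for the model of Dentcheva and Ruszczyński [2, 3]:

$$\max\ \mathbb E[H(z)] \tag{1}$$

$$\text{subject to } F_2(G_i(z);\eta)\le F_2(Y_i;\eta)\quad\text{for all }\eta\in I_i,\quad i=1,\dots,m, \tag{2}$$

$$z\in Z. \tag{3}$$

Here $F_2(X;\eta)=\mathbb E[(\eta-X)_+]$, the set $Z$ is convex, and $H,G_i:Z\to\mathcal L_1$ are almost surely concave. The reference outcomes $Y_i\in\mathcal L_1$ and the nonempty closed intervals $I_i$ are fixed.

For $I_i=\mathbb R$, relation (2) is second order dominance. The duality theory of [3] uses bounded intervals and the *uniform dominance condition*: some point of $Z$ satisfies (2) with a slack bounded away from zero.

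The splitting introduced in [3] leads to the dual functional $D(u,\theta)=D_0(\theta)+\sum_iD_i(u_i,\theta_i)$, where the $u_i$ are utility functions, $\theta\in\mathcal L_\infty^m$ is nonnegative, and

$$D_0(\theta)=\sup_{z\in Z}\mathbb E\Big[H(z)+\sum_{i=1}^m\theta_iG_i(z)\Big], \tag{4}$$

$$D_i(u_i,\theta_i)=\sup_{X\in\mathcal L_1}\mathbb E\big[u_i(X)-u_i(Y_i)-\theta_iX\big].$$

The operators $H$ and $G_i$ enter only through subproblem (4). In [3] the dual is minimized by a version of the bundle method of [17], with no estimate of the number of subproblems.

Subproblem (4) is a linear optimization oracle for the set of outcomes. With such an oracle, general nonsmooth problems in Euclidean geometry need order $\varepsilon^{-2}$ calls [11]; see [8, 9, 13] for related lower bounds. The same order suffices in the presence of smooth or structured nonsmooth constraints [12]. Work specific to dominance includes cutting plane methods [4, 10, 16] and a stochastic subgradient method with $\tilde O(\varepsilon^{-2})$ iterations for a related model [1]. We know of no earlier scenario-independent bound for (4) of order below $\varepsilon^{-2}$, and of no lower bound for a prescribed reference outcome.

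We obtain matching bounds for every fixed collection of reference outcomes and intervals, assuming that the decision outcomes have bounded $\mathcal L_p$-diameter, $p>1$. For example, let $Y_i$ have bounded densities and let $I_i=\mathbb R$. The order is then $\varepsilon^{-3/2}$ for $p=2$ and $\varepsilon^{-1}$ for $p=\infty$, even though $G_i(z)$ may have atoms. If the intervals are truncated so that uniform dominance can hold, both orders become $\varepsilon^{-2}$.

The lower bounds hold for randomized methods, and they let the number of scenarios grow. The upper bounds count subproblems only. We make no claim about the arithmetic between them.

Section 2 sets up the oracle model. The lower bounds are proved in Section 3, and Section 4 constructs a method that attains them. Section 5 treats a growing number of constraints, and Section 6 contains examples.

## 2. The oracle formulation

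For $1<p\le\infty$ we put $1/p+1/q=1$ and $r=\max(2,q)$. The positive constants $c,C$ are absolute, and $c_p,C_p$ depend only on $p$. Throughout, $0<\varepsilon\le1/16$. Except in the upper bound of Theorem 2, we assume that the probability space carries a uniform random variable independent of $(Y_1,\dots,Y_m)$.

The violation of the $i$th constraint is

$$V_i(X)=\sup_{\eta\in I_i}\big[F_2(X;\eta)-F_2(Y_i;\eta)\big].$$

This functional is convex, nonincreasing and 1-Lipschitz on $\mathcal L_1$. As in [10, 16], a *cut* for constraint $i$ is given by a threshold $\eta\in I_i$ and a random variable $\sigma$ with values in $[0,1]$. It defines the affine functional

$$g(X)=F_2(Y_i;\eta)+\mathbb E[\sigma(X-\eta)],$$

and $V_i(X)=-\inf_g g(X)$.

We shall only need utility functions $u_i(t)=-\sum_j\lambda_j(\eta_j-t)_+$ with finitely many $\lambda_j\ge0$ and $\eta_j\in I_i$. Taking $X=G_i(z)$ with $z$ feasible shows that $D(u,\theta)\ge v^*$, where $v^*$ is the optimal value of (1)–(3).

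Let $\mathcal P_p$, $1\le p\le\infty$, be the class of feasible problems (1)–(3) in which the supremum (4) is attained for all $\theta\ge0$, and

$$|\mathbb E H(z)-\mathbb E H(z')|\le1,\qquad \|G_i(z)-G_i(z')\|_p\le1\quad\text{for all }z,z'\in Z\text{ and all }i.$$

A *method* knows $Z$, $Y_i$, $I_i$, $p$ and $\varepsilon$. In one *call* it submits any $\theta\in\mathcal L_\infty^m$, $\theta\ge0$. It receives a maximizer $z$ in (4), the number $\mathbb EH(z)$, and the random vector $G(z)=(G_1(z),\dots,G_m(z))$. Its output may be any point of $Z$.

**Definition 1.** A point $z\in Z$ is an *$\varepsilon$-solution* if $\mathbb EH(z)\ge v^*-\varepsilon$ and $V_i(G_i(z))\le\varepsilon$ for all $i$. We denote by $N_p(\varepsilon)$ the least $T$ for which some randomized method, making at most $T$ calls, returns an $\varepsilon$-solution with probability at least $2/3$. This is required for every problem in $\mathcal P_p$ and every rule for selecting the maximizers.

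Let $\bar Y_i$ be the projection of $Y_i$ onto $I_i$, and let $y_i$ be its left-continuous quantile function. We define

$$\kappa_i(\varepsilon)=\sup\big\{s\in(0,1]:\ P[\bar Y_i\in W]\ge s\text{ for some closed interval }W\text{ of length at most }\varepsilon/s\big\},$$

$$\kappa(\varepsilon)=\max_i\kappa_i(\varepsilon),\qquad R_p(\varepsilon)=\Big(\frac{\kappa(\varepsilon)^{1/q}}{\varepsilon}\Big)^{r}.$$

Each $\kappa_i$ is positive and nondecreasing. We shall prove that $N_p$ has the order of $R_p$.

**Lemma 1.**

(a) *If $\gamma\ge\varepsilon$, then $\kappa_i(\gamma)\le\lceil\sqrt{\gamma/\varepsilon}\,\rceil\,\kappa_i(\varepsilon)$.*

(b) *As $\varepsilon\to0$, $\kappa_i(\varepsilon)$ tends to $\max_tP[\bar Y_i=t]$.*

(c) *If $s>\kappa_i(\gamma)$ and $0<t<t+s<1$, then $y_i(t+s)-y_i(t)>\gamma/s$.*

*Proof.* (a) Take an interval of probability at least $s$ and length at most $\gamma/s$, and divide it into $k=\lceil\sqrt{\gamma/\varepsilon}\,\rceil$ equal parts. One part has probability at least $s/k$ and length at most $\varepsilon/(s/k)$.

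(b) An atom of mass $s$ gives $\kappa_i\ge s$. Conversely, if $\kappa_i(\varepsilon)>s>0$ for all $\varepsilon$, there are arbitrarily short intervals of probability at least $s$. They all meet a fixed bounded set, so a subsequence converges to a point of mass at least $s$.

(c) The interval $[y_i(t),y_i(t+s)]$ has probability at least $s$. □

## 3. Lower bounds

We hide one good asset behind many noisy assets with the same mean. The good asset is revealed only by prices that are unfavorable to all the noisy assets at once. The counting step is the sample compression argument of learning theory [5].

**Lemma 2.** *Let $1\le p\le\infty$ and $n\ge0$, and let $X^\circ\in\mathcal L_1^m$ satisfy $V_i(X_i^\circ)\le0$ for all $i$. Suppose that $\xi^1,\dots,\xi^n\in\mathcal L_p^m$ satisfy $\mathbb E\xi_i^j=0$, $\|\xi_i^j\|_p\le1/4$, and*

$$\max_iV_i\Big(X_i^\circ+\sum_{j=1}^n\alpha_j\xi_i^j\Big)>10\varepsilon\quad\text{whenever }\alpha\in\mathbb R^n,\ \|\alpha\|_1\ge\tfrac14. \tag{5}$$

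*Then $N_p(\varepsilon)\ge(n+1)/16$.*

*Proof.* Let $Z$ be the unit simplex with coordinates $z_0,\dots,z_{n+2}$. For $\varsigma\in\{-1,1\}^n$ and $k\in\{n+1,n+2\}$ put

$$G_i(z)=X_i^\circ+\frac{z_0}4+\sum_{j=1}^nz_j\big(8\varepsilon+\varsigma_j\xi_i^j\big)+8\varepsilon z_k,\qquad H(z)=G_1(z)-\frac{z_0}2. \tag{6}$$

This problem belongs to $\mathcal P_p$. With $w=z_1+\dots+z_n$ we have

$$\mathbb EH(z)=\mathbb EX_1^\circ-z_0/4+8\varepsilon(w+z_k).$$

Vertex $k$ is feasible, so $v^*=\mathbb EX_1^\circ+8\varepsilon$. An $\varepsilon$-solution therefore has $z_0/4\le\varepsilon$ and $w+z_k\ge7/8$. The constant terms in $G_i(z)$ then add up to at most $9\varepsilon$, and (5) forces $w<1/4$. Hence $z_k>5/8$, and no point is an $\varepsilon$-solution for both values of $k$.

Let the oracle return the maximizing vertex of lowest index. In (4), the value of a vertex $j\in\{1,\dots,n\}$ exceeds that of vertex $k$ by $\varsigma_jA_j(\theta)$, where $A_j(\theta)=\sum_i\mathbb E[\theta_i\xi_i^j]$. The other vertex of $\{n+1,n+2\}$ is worse than $k$. Call $\theta$ *revealing* if $\varsigma_jA_j(\theta)<0$ for all $j$. If $\theta$ is not revealing, the answer is the best vertex among $0,\dots,n$, and it does not depend on $k$.

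Draw $\varsigma$ and $k$ uniformly and independently. Consider a deterministic method making $T$ calls, where $1\le T\le n/16$. We extend it arbitrarily to histories on which it is undefined. Its *blind run* is the run in which the oracle is restricted to the vertices $0,\dots,n$. If the blind run has no revealing query, it coincides with the true run for both values of $k$.

The answers of the blind run lie in $\{0\}\cup J$ for some $J\subseteq\{1,\dots,n\}$ with $|J|=T$. Restricting the oracle further to $\{0\}\cup J$ does not change that run. For a fixed $J$, however, the restricted run depends only on $(\varsigma_j)_{j\in J}$. Each of its queries is thus revealing with probability at most $2^{T-n}$. Consequently, the blind run contains a revealing query with probability at most

$$\binom nT\,T\,2^{T-n}\le(16e)^{n/16}\,2^{n/8-n}\le2^{-n/2}\le2^{-8}.$$

The method succeeds with probability at most $1/2+2^{-8}<2/3$. A method making no calls succeeds with probability at most $1/2$. Averaging over the internal randomness extends both bounds to randomized methods. Thus $16N_p(\varepsilon)>n$. □

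**Theorem 1.** *For all reference outcomes and intervals, and for $1<p\le\infty$,*

$$N_p(\varepsilon)\ge c_pR_p(\varepsilon).$$

*Moreover, $N_1(\varepsilon)=\infty$ for $\varepsilon\le1/352$.*

*Proof.* Let $\chi\in\{0,1\}$ be an independent fair coin, and put

$$X_i^\circ=\bar Y_i+2\chi\,(Y_i-\bar Y_i),\quad i=1,\dots,m. \tag{7}$$

If $Y_i\in I_i$, then $X_i^\circ=Y_i$. Otherwise $X_i^\circ$ has conditional mean $Y_i$ and stays, weakly, on the same side of every $\eta\in I_i$. Therefore $F_2(X_i^\circ;\cdot)=F_2(Y_i;\cdot)$ on $I_i$.

Write $\kappa=\kappa(\varepsilon)$. Choose an index $i$, a number $s\ge\kappa/2$, and an interval $W\subseteq I_i$ of length at most $\varepsilon/s$ with $P[\bar Y_i\in W]\ge s$. By independent thinning, choose an event $A\subseteq\{\chi=0,\ \bar Y_i\in W\}$ of probability $s/2$. On $A$ we have $X_i^\circ\in W$.

Take further independent random signs $\rho_1,\dots,\rho_n$ and an independent uniform index $\iota\in\{1,\dots,n\}$. Set $\xi_l^j=0$ for $l\ne i$, and

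$$\xi_i^j=\begin{cases}\tfrac14\,(s/2)^{-1/p}\rho_j1_A,&p\ge2,\\[2pt] \tfrac14\,\big(s/(2n)\big)^{-1/p}\rho_j1_{A\cap\{\iota=j\}},&p<2.\end{cases}$$

These variables have mean zero and $\mathcal L_p$-norm $1/4$. Let $\xi=\sum_j\alpha_j\xi_i^j$ with $\|\alpha\|_1\ge1/4$. For $p\ge2$ we use Khintchine's inequality $\mathbb E|\sum_j\alpha_j\rho_j|\ge\|\alpha\|_2/2$, and for $p<2$ we use the disjointness of the supports. We obtain

$$\mathbb E|\xi|\ge\tfrac1{32}(\kappa/4)^{1/q}n^{-1/r}\quad(p>1),\qquad \mathbb E|\xi|\ge\tfrac1{16}\quad(p=1).$$

Fix $\eta\in W$. Since $t_+=(t+|t|)/2$ and $\mathbb E\xi=0$,

$$V_i(X_i^\circ+\xi)\ge\tfrac12\mathbb E\big[|\eta-X_i^\circ-\xi|-|\eta-X_i^\circ|\big]\ge\tfrac12\mathbb E\big[(|\xi|-2\varepsilon/s)1_A\big]=\tfrac12\big(\mathbb E|\xi|-\varepsilon\big).$$

Thus (5) holds as soon as $\mathbb E|\xi|\ge22\varepsilon$. For $p>1$ we apply Lemma 2 with $n=\big\lfloor\big((\kappa/4)^{1/q}/(704\varepsilon)\big)^r\big\rfloor$. For $p=1$ and $\varepsilon\le1/352$ every $n$ is allowed. □

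The constraint qualification of [3] does not remove this obstacle. It forces the largest order.

**Proposition 1.** *Let $1<p\le\infty$, and let $I_i=[a_i,b_i]$ be such that some problem satisfies the uniform dominance condition. Then order $\varepsilon^{-r}$ calls are necessary, even for problems that satisfy this condition with a slack independent of $\varepsilon$.*

*Proof.* The condition implies $F_2(Y_i;a_i)>0$, that is, $P[Y_i<a_i]>0$. Hence $\bar Y_i$ has an atom, and $\kappa$ is bounded away from zero. In the problems (6)–(7), the slack of vertex $0$ at $\eta\in I_i$ is

$$\int_{\eta-1/4}^{\eta}P[X_i^\circ\le t]\,dt\ge\int_{a_i-1/4}^{a_i}P[X_i^\circ\le t]\,dt>0.\qquad\square$$

*Remark 1.* Vertex $0$ is needed only for Proposition 1. If it is deleted, and if $m=1$ and $I_1=\mathbb R$, then (6) is an instance of the portfolio problem of [3, Section 6]. Indeed, $H=G_1$, and $Y_1$ is the return of one of the assets.

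*Remark 2.* The same lower bounds, less one call, apply to finding a pair with $D(u,\theta)\le v^*+\varepsilon$. Drop the term $8\varepsilon z_k$ from (6). A feasible point now has $z_0/4>2\varepsilon$ or $w<1/4$, so $v^*\le\mathbb EX_1^\circ+6\varepsilon$. At a nonrevealing $\theta$ the dual functional is unchanged, and so $D(u,\theta)\ge\mathbb EX_1^\circ+8\varepsilon$. The output must therefore be revealing, and we count it as one more query.

## 4. Localization and decomposition

The method rests on two facts. First, a mixture of nearly active cuts of similar mass has small entropy. Second, a center of gravity step can handle a few coordinates by volume and all the others by uniform convexity, at the sum of the two costs.

Let $\operatorname{ent}(t)=-t\ln t-(1-t)\ln(1-t)$ for $t\in[0,1]$.

**Lemma 3.** *Let $\gamma>0$ and $V_i(X^0)\le\gamma$. Let $K$ be a positive integer such that $K=1$ or $1/K>\kappa_i(\gamma)$. Consider finitely many cuts $g_j=(\eta_j,\sigma_j)$ for constraint $i$, with all $\mathbb E\sigma_j$ in one interval $[s_0,s_1]\subseteq[0,1]$ of length $1/K$. For weights $\lambda_j\ge0$ summing to one, put*

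$$\sigma=\sum_j\lambda_j\sigma_j,\qquad e=\sum_j\lambda_j\big(g_j(X^0)+\gamma\big)\ge0.$$

*Then*

$$\mathbb E\operatorname{ent}(\sigma)\le\frac3K\Big(1+\sqrt{e/\gamma}\Big).$$

*Proof.* The case $K=1$ follows from $\operatorname{ent}\le\ln2$. Let $K>1$, and consider the restricted Lorenz function (cf. [14])

$$L(s)=\sup_{\eta\in I_i}\big[\eta s-F_2(Y_i;\eta)\big],\quad s\in[0,1].$$

It is convex and lower semicontinuous, and it is finite because $L(s)\le s\,\mathbb EY_i$. Hence it is continuous. For $0<s<1$ the supremum is attained at $y_i(s)$, so $L'=y_i$ almost everywhere.

Define a continuous function $\varphi$ which vanishes on $[s_0,s_1]$ by integrating $\varphi'=y_i-y_i(s_0)$ on $(0,s_0)$ and $\varphi'=y_i-y_i(s_1)$ on $(s_1,1)$. Then $L-\varphi$ is convex. Let $d(s)$ be the distance from $s$ to $[s_0,s_1]$. Lemma 1(c) gives $|\varphi'(s)|\ge\gamma K\lfloor Kd(s)\rfloor$, and therefore

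$$\varphi(s)\ge\frac\gamma2\big(Kd(s)-1\big)_+^2. \tag{8}$$

Put $B(t)=P[\sigma>t]$. For every continuous convex $f$ on $[0,1]$ we have

$$\int_0^1f(B(t))\,dt\ge\sum_j\lambda_jf(\mathbb E\sigma_j). \tag{9}$$

This is a form of the concavity of the Choquet integral, and it can be checked directly. Affine functions give equality, so by approximation it suffices to take $f(s)=(s-a)_+$. Let $J=\{j:\mathbb E\sigma_j>a\}$ and $\lambda_J=\sum_{j\in J}\lambda_j$. Since $\min(\sigma,\lambda_J)\ge\sum_{j\in J}\lambda_j\sigma_j$, the left side of (9) is at least

$$\int_0^{\lambda_J}(B(t)-a)\,dt=\mathbb E\min(\sigma,\lambda_J)-a\lambda_J\ge\sum_{j\in J}\lambda_j(\mathbb E\sigma_j-a),$$

which proves (9).

The assumption $V_i(X^0)\le\gamma$ gives $L(B(t))\le\mathbb E[1_{\{\sigma>t\}}X^0]+\gamma$. Also, $L(\mathbb E\sigma_j)\ge\mathbb E[\sigma_jX^0]-g_j(X^0)$. Applying (9) to $L-\varphi$, we get

$$\int_0^1\varphi(B(t))\,dt\le\int_0^1L(B(t))\,dt-\sum_j\lambda_jL(\mathbb E\sigma_j)\le e.$$

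Let $\bar s=(s_0+s_1)/2$. By (8), the $\mathcal L_2(0,1)$-norm of $K(B-\bar s)$ is at most $3/2+\sqrt{2e/\gamma}$. The derivative $\operatorname{ent}'(t)=\ln((1-t)/t)$ has integral zero and $\mathcal L_2(0,1)$-norm $\pi/\sqrt3<2$. Consequently,

$$\mathbb E\operatorname{ent}(\sigma)=\int_0^1\operatorname{ent}'(t)\big(B(t)-\bar s\big)\,dt\le\frac2K\Big(\frac32+\sqrt{2e/\gamma}\Big).\qquad\square$$

We turn to the localization step. Let $S$ be a convex subset of a real vector space. Let $\mu:S\to\mathbb R^d$ be affine with bounded image, and let $\psi:S\to\mathbb R$ be bounded and convex. For convex $S'\subseteq S$ define

$$\psi_{S'}(y)=\inf\{\psi(x):x\in S',\ \mu(x)=y\},\qquad \operatorname{vol}_\psi(S')=\int_{\mathbb R^d}\exp(-\psi_{S'}(y))\,dy.$$

An affine function $\ell$ on $S$ is called *$\Delta$-admissible* if

$$\mu(x)=\mu(x'),\quad \ell(x)-\ell(x')\ge\Delta\qquad\Longrightarrow\qquad\psi(x)+\psi(x')-2\psi\Big(\frac{x+x'}2\Big)\ge6.$$

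The next lemma plays the role that Grünbaum's inequality [7] plays in the center of gravity method [13]. Its proof uses Prékopa's theorem [15]: integrating a log-concave function over some of its variables gives a log-concave function of the others. A different combination of localization in a small block with gradient steps in a large, smooth and strongly convex block is developed in [6].

**Lemma 4.** *If $\operatorname{vol}_\psi(S)>0$, there exists $\bar x\in S$, with $\mu(\bar x)\in\operatorname{int}\mu(S)$, such that every $\Delta$-admissible $\ell$ satisfies*

$$\operatorname{vol}_\psi\big(\{x\in S:\ell(x)\le\ell(\bar x)-\Delta\}\big)\le\tfrac34\operatorname{vol}_\psi(S).$$

*Proof.* Choose a polytope $Q\subset\operatorname{int}\mu(S)$ carrying at least $0.99$ of the integral $\operatorname{vol}_\psi(S)$. The convex function $\psi_S$ is uniformly continuous on $Q$. Triangulate $Q$ finely, choose a nearly minimizing point of $S$ over each vertex, and interpolate affinely. This gives a piecewise affine map $x:Q\to S$ with

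$$\mu(x(y))=y,\qquad\psi(x(y))\le\psi_S(y)+0.01.$$

Let $\nu$ be the probability measure on $Q$ with density proportional to $\exp(-\psi_S)$. Put $\bar x=\int x(y)\,d\nu(y)$. It is a finite convex combination of points of $S$, and $\mu(\bar x)\in Q$.

Fix $\ell$, and let $\Lambda(a)=\operatorname{vol}_\psi(S\cap\{\ell\ge a\})$. The function $\psi_{S\cap\{\ell\ge a\}}(y)$ is jointly convex in $(y,a)$, so $\Lambda$ is log-concave. With $\zeta(y)=\ell(x(y))$ and $\bar F(a)=\nu[\zeta\ge a]$ we have

$$\Lambda(a)\ge0.99\exp(-0.01)\,\bar F(a)\operatorname{vol}_\psi(S).$$

Since $\nu[\bar F(\zeta)\le t]\le t$ for all $t\in[0,1]$, we get $\int\ln\bar F(\zeta)\,d\nu\ge-1$. Jensen's inequality for $\ln\Lambda$ now yields

$$\Lambda(\ell(\bar x))\ge0.99\exp(-1.01)\operatorname{vol}_\psi(S)\ge0.36\operatorname{vol}_\psi(S).$$

Let $S^+=S\cap\{\ell\ge\ell(\bar x)\}$ and $S^-=S\cap\{\ell\le\ell(\bar x)-\Delta\}$. Admissibility gives $\psi_{S^+}+\psi_{S^-}\ge2\psi_S+6$. At each point both functions are at least $\psi_S$, and one of them is at least $\psi_S+3$. Hence

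$$\operatorname{vol}_\psi(S^+)+\operatorname{vol}_\psi(S^-)\le1.05\operatorname{vol}_\psi(S),$$

and $\operatorname{vol}_\psi(S^-)\le0.69\operatorname{vol}_\psi(S)$. □

**Theorem 2.** *Let $1<p\le\infty$ and $\kappa(\varepsilon)\le s\le1$, on an arbitrary probability space. There is a deterministic method which, for every problem in $\mathcal P_p$, makes at most*

$$C_p\Big(\frac{s^{1/q}}\varepsilon\Big)^r+C\,\frac ms\,\ln^2\frac1\varepsilon \tag{10}$$

*calls and returns an $\varepsilon$-solution $z$, together with a dual pair satisfying $D(u,\theta)\le\mathbb EH(z)+\varepsilon$. No constraint qualification is needed.*

*Proof.* A *$\gamma$-certificate* consists of a convex combination $(z^0,h^0,X^0)$ of oracle answers, a dual pair $(u,\theta)$, and a number $\tau_0$ such that

$$D(u,\theta)\le\tau_0\le h^0+\gamma,\qquad V_i(X_i^0)\le\gamma,\quad i=1,\dots,m.$$

By concavity, $\mathbb EH(z^0)\ge h^0$ and $G(z^0)\ge X^0$. An $\varepsilon$-certificate thus provides the required output. The call $\theta=0$, with $u=0$, provides a 1-certificate, because the problem is feasible and the $V_i$ are 1-Lipschitz.

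Suppose that a $\gamma$-certificate is given, with $\gamma\le1$, and that the positive integer $K$ satisfies $K=1$ or $1/K>\kappa(\gamma)$. We show that a $\gamma/2$-certificate can be found in

$$T=\Big\lceil4(mK+1)\ln\frac{10}\gamma+12\Big(\frac4\gamma\Big)^r\Big(\frac{12}K\Big)^{r/q}\Big\rceil \tag{11}$$

calls. For a cut $g$ of constraint $i$ and a random vector $X$, we write $g(X)$ for $g(X_i)$.

*Step 1: The search set.* Let $S_0$ consist of the finitely supported nonnegative weights $x=(x_g)$ on the cuts of all constraints for which

$$\mu_0(x):=1-\sum_gx_g\ge0,\qquad e(x):=\sum_gx_g\big(g(X^0)+\gamma\big)\le\gamma.$$

Assign each cut of constraint $i$ to one class $(i,k)$, $1\le k\le K$, so that $\mathbb E\sigma\in[(k-1)/K,k/K]$. Let $\mu_{ik}(x)$ be the weight of this class. Let $\sigma_{ik}(x)$ be the weighted average of its variables $\sigma$, taken to be zero if the weight is zero.

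Put $\mu(x)=\big((\mu_{ik}(x))_{i,k},\,e(x)\big)$. We take volumes and interiors in the linear span of the bounded set $\mu(S_0)$, which has dimension $d\le mK+1$. Since $0\in S_0$, the set $\mu(S_0)$ has nonempty interior, and $\mu_0>0$ over that interior.

The function

$$\mathcal E(x)=\sum_{i,k}\mu_{ik}(x)\,\mathbb E\operatorname{ent}(\sigma_{ik}(x))$$

is concave, being a sum of perspectives of concave functions composed with linear maps. Lemma 3, applied to each class, and the Cauchy–Schwarz inequality give $0\le\mathcal E\le6/K$ on $S_0$. We set

$$\psi=-\beta\mathcal E,\qquad\beta=6\Big(\frac4\gamma\Big)^r\Big(\frac{12}K\Big)^{r/q-1}.$$

*Step 2: Admissibility.* For an oracle answer $(z,h,X)$ and a number $\tau$, let

$$\begin{aligned}\ell(x)&=\mu_0(x)(h-\tau)+\sum_gx_g\,g(X)\\&=\mu_0(x)(h-\tau)+e(x)-\gamma(1-\mu_0(x))+\sum_{i,k}\mu_{ik}(x)\,\mathbb E\big[\sigma_{ik}(x)(X_i-X_i^0)\big].\end{aligned} \tag{12}$$

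We claim that $\ell$ is $\gamma/4$-admissible. Suppose that $\mu(x)=\mu(x')$. Take one copy of the probability space for each class, with the measure $\mu_{ik}P$. The total mass is at most one, and the integrals and norms in this step refer to this measure.

Put $\delta=\sigma(x)-\sigma(x')$, $\bar\sigma=(\sigma(x)+\sigma(x'))/2$ and $w=4\bar\sigma(1-\bar\sigma)$. The inequality $(1+t)\ln(1+t)+(1-t)\ln(1-t)\ge t^2$ gives

$$\Gamma:=2\mathcal E\Big(\frac{x+x'}2\Big)-\mathcal E(x)-\mathcal E(x')\ge\int\frac{\delta^2}w,$$

with the convention $0/0=0$. We have $|\delta|\le1$ and $w\le\min(1,2\operatorname{ent}(\bar\sigma))$, so $\int w\le12/K$.

If $q\ge2$, then $\int|\delta|^q\le\Gamma$. If $1\le q<2$, Hölder's inequality gives

$$\int|\delta|^q\le\Gamma^{q/2}\Big(\int w^{q/(2-q)}\Big)^{1-q/2}\le\Gamma^{q/2}\Big(\frac{12}K\Big)^{1-q/2}.$$

In both cases $\|\delta\|_q^r\le\Gamma\,(12/K)^{r/q-1}$. Each $X_i-X_i^0$ lies in the unit ball of $\mathcal L_p$, so (12) implies $\ell(x)-\ell(x')\le\|\delta\|_q$. A difference of at least $\gamma/4$ therefore forces $\beta\Gamma\ge6$, as claimed.

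*Step 3: The iteration.* For $t=1,\dots,T$ we proceed as follows, stopping early if $\operatorname{vol}_\psi(S_{t-1})=0$. Let $\bar x$ be given by Lemma 4 for $S_{t-1}$, and write $\bar\mu_0=\mu_0(\bar x)>0$. Define

$$\theta_i=\frac1{\bar\mu_0}\sum_g\bar x_g\sigma_g,\qquad u_i(\cdot)=-\frac1{\bar\mu_0}\sum_g\bar x_g(\eta_g-\cdot)_+,$$

where the sums run over the cuts of constraint $i$. Call the oracle at $\theta$, and obtain $(z^t,h^t,X^t)$.

For every $X\in\mathcal L_1$ we have $\mathbb E[u_i(X)-u_i(Y_i)]\le\bar\mu_0^{-1}\sum_g\bar x_g\,g(X)$, with the same range of summation. The right side differs from $\mathbb E[\theta_iX]$ by a constant, which thus bounds $D_i(u_i,\theta_i)$. Summing over the constraints, we obtain

$$D(u,\theta)\le\tau':=h^t+\frac1{\bar\mu_0}\sum_g\bar x_g\,g(X^t).$$

Put $\tau_t=\min(\tau_{t-1},\tau')$, and keep the corresponding dual pair. Let $\ell_t$ be the function (12) for $h^t$, $X^t$ and $\tau_t$, and set

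$$S_t=\{x\in S_{t-1}:\ell_t(x)\le-\gamma/4\}.$$

We have $\ell_t(\bar x)=\bar\mu_0(\tau'-\tau_t)\ge0$. By Lemma 4, the final set $S_{\rm end}$ satisfies

$$\operatorname{vol}_\psi(S_{\rm end})\le(3/4)^T\operatorname{vol}_\psi(S_0). \tag{13}$$

This is also true after an early stop.

*Step 4: The new certificate.* Let $\tau$ be the last value of $\tau_t$. Let $\mathcal C$ be the convex hull of $(h^0,X^0)$ and the pairs $(h^t,X^t)$. We claim that some $(h,X)\in\mathcal C$ satisfies $h\ge\tau-\gamma/2$ and $V_i(X_i)\le\gamma/2$ for all $i$. Finding it requires no further calls, and it yields a $\gamma/2$-certificate.

Suppose that there is no such point. Then at every point of $\mathcal C$ one of the affine functions $h-\tau$, $g(X)$ is below $-\gamma/2$. By compactness, finitely many of these functions suffice. The minimax theorem gives finitely supported weights $x^*\ge0$ with $\mu_0(x^*)\ge0$ and

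$$\mu_0(x^*)(h-\tau)+\sum_gx_g^*\,g(X)\le-\gamma/2\quad\text{on }\mathcal C.$$

At $(h^0,X^0)$ we have $h^0-\tau\ge-\gamma$, so $e(x^*)\le\gamma/2$ and $x^*\in S_0$. At $(h^t,X^t)$, using $\tau\le\tau_t$, we get $\ell_t(x^*)\le-\gamma/2$.

Since $h^t-\tau_t\le h^t-v^*\le1$, formula (12) shows that $\ell_t\le2$ on $S_0$. Hence

$$\Big(1-\frac\gamma{10}\Big)x^*+\frac\gamma{10}S_0\subseteq S_{\rm end}.$$

As $-6\beta/K\le\psi\le0$, it follows that

$$\operatorname{vol}_\psi(S_{\rm end})\ge(\gamma/10)^d\exp(-6\beta/K)\operatorname{vol}_\psi(S_0).$$

Here $6\beta/K=3(4/\gamma)^r(12/K)^{r/q}$. Because $\ln(4/3)>1/4$, this contradicts (11) and (13).

*Step 5: The total count.* We run these stages for $\gamma=1,\frac12,\frac14,\dots$, as long as $\gamma>\varepsilon$, with

$$K=\max\Big(1,\Big\lfloor\frac{\sqrt{\varepsilon/\gamma}}{2s}\Big\rfloor\Big).$$

If $K>1$, then $1/K\ge2s\sqrt{\gamma/\varepsilon}>\kappa(\gamma)$ by Lemma 1(a), so this choice is allowed. Moreover, $K\le1/s$ and $1/K\le4s\sqrt{\gamma/\varepsilon}$.

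The first terms of (11) add up to at most $C(m/s)\ln^2(1/\varepsilon)$. The second term is at most $C_p(s^{1/q}/\varepsilon)^r(\varepsilon/\gamma)^{r-r/(2q)}$. The last exponent is at least one, so summing a geometric series gives (10). □

**Theorem 3.** *Fix the reference outcomes, the intervals, and $1<p\le\infty$. For all sufficiently small $\varepsilon$,*

$$c_pR_p(\varepsilon)\le N_p(\varepsilon)\le C_pR_p(\varepsilon).$$

*In particular, $N_p(\varepsilon)=o(\varepsilon^{-r})$ if and only if none of the variables $\bar Y_i$ has an atom.*

*Proof.* We use Theorem 1, and Theorem 2 with $s=\kappa(\varepsilon)$. Lemma 1(a) gives $\kappa(\varepsilon)\ge\kappa(1)\sqrt\varepsilon/2$. The second term of (10) is therefore $O(\varepsilon^{-1/2}\ln^2(1/\varepsilon))$. It is negligible, because $R_p(\varepsilon)\ge(\kappa(\varepsilon)/\varepsilon)^2\ge\kappa(1)^2/(4\varepsilon)$ for small $\varepsilon$. The last assertion follows from Lemma 1(b). □

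## 5. Many constraints

The constants in Theorem 3 do not depend on $m$, but the range of $\varepsilon$ does. For $p=\infty$ we can describe the joint dependence up to logarithmic factors. The additional lower bound uses a matrix of large discrepancy, in the spirit of [9].

**Theorem 4.** *If $m\le\varepsilon^{-2}$, then for all reference outcomes and intervals*

$$c\Big[\Big(\frac{\kappa(\varepsilon)}\varepsilon\Big)^2+\Big(\frac m\varepsilon\Big)^{2/3}\Big]\le N_\infty(\varepsilon)\le C\Big[\Big(\frac{\kappa(\varepsilon)}\varepsilon\Big)^2+\Big(\frac m\varepsilon\Big)^{2/3}\ln^2\frac1\varepsilon\Big].$$

*Proof.* The upper bound is (10) with $s=\max\big(\kappa(\varepsilon),(m\varepsilon^2)^{1/3}\big)$. In view of Theorem 1, it remains to prove that $N_\infty(\varepsilon)\ge c(m/\varepsilon)^{2/3}$.

If $P[Y_i\in I_i]<1/2$ for some $i$, then $\bar Y_i$ has an atom of mass at least $1/4$. Theorem 1 then suffices, because $\varepsilon^{-2}\ge(m/\varepsilon)^{2/3}$. We may thus assume that $P[Y_i\in I_i]\ge1/2$ for all $i$.

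Let $n$ be the largest of the numbers $1,2,4,\dots$ not exceeding $10^{-6}(m/\varepsilon)^{2/3}$. If there is none, the bound $N_\infty(\varepsilon)\ge1$ suffices. Put $K=\lceil2n/m\rceil$.

Write $Y_i=Q_i(U_i)$, where $Q_i$ is the quantile function of $Y_i$ and $U_i$ is uniform on $(0,1)$. There is an open interval of length $1/2$ on which $Q_i$ takes values in $I_i$. Divide it into $K$ equal cells with midpoints $t_{ik}$. Let $f_{ik}$ equal $1$ when $U_i$ is in the left half of cell $k$, $-1$ when it is in the right half, and $0$ otherwise.

Take a Hadamard matrix $M_0$ of order $n$. Form the $n\times mK$ matrix $M=[M_0,\,-M_0,\,0]$, with columns indexed by the pairs $(i,k)$. Set

$$X_i^\circ=Y_i,\qquad\xi_i^j=\tfrac14\sum_kM_{j,ik}f_{ik}.$$

The variables $\xi_i^j$ have mean zero and are bounded by $1/4$. The cut with $\eta=Q_i(t_{ik})$ and $\sigma=1_{\{U_i\le t_{ik}\}}$ vanishes at $Y_i$. Its value at $Y_i+\sum_j\alpha_j\xi_i^j$ is $(M^{\mathsf T}\alpha)_{ik}/(16K)$.

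Some entry of $M^{\mathsf T}\alpha$ is at most $-\|\alpha\|_2\le-\|\alpha\|_1/\sqrt n$. The left side of (5) is therefore at least $1/(64K\sqrt n)$. Finally,

$$K\sqrt n\le\frac{2n^{3/2}}m+\sqrt n\le\frac{2\cdot10^{-9}+10^{-3}}\varepsilon<\frac1{640\varepsilon}.$$

Thus (5) holds, and Lemma 2 completes the proof. □

## 6. Examples

*Continuous reference outcomes.* Let $m=1$ and $I_1=\mathbb R$. Suppose that the largest probability of an interval of length $\delta$ has order $\delta^a$ as $\delta\to0$, where $0<a\le1$. Then $\kappa(\varepsilon)\asymp\varepsilon^{a/(1+a)}$, and Theorem 3 gives

$$N_\infty(\varepsilon)\asymp\varepsilon^{-2/(1+a)},\qquad N_2(\varepsilon)\asymp\varepsilon^{-(2+a)/(1+a)}.$$

A bounded density corresponds to $a=1$, and self-similar Cantor distributions realize all $a\in(0,1)$. Together with atomic distributions, these examples show that every exponent in $[1,2]$ occurs for $N_\infty$.

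*Truncation.* For a normal reference outcome and $I_1=\mathbb R$ we have $N_\infty(\varepsilon)\asymp\varepsilon^{-1}$. On any fixed bounded interval, the projection $\bar Y_1$ has atoms at the end points, and $N_\infty(\varepsilon)\asymp\varepsilon^{-2}$. The relaxed problem thus needs quadratically more subproblems than the problem it relaxes.

*Many outcomes.* Let all $Y_i$ have one distribution with a bounded density, and let $I_i=\mathbb R$. By Theorems 1 and 2, $N_\infty(\varepsilon)\asymp\varepsilon^{-1}$ as long as $m\le\varepsilon^{-1/2}/\ln^2(1/\varepsilon)$. For $\varepsilon^{-1/2}\le m\le\varepsilon^{-2}$, Theorem 4 gives the order $(m/\varepsilon)^{2/3}$, up to logarithmic factors.

*Discrete reference outcomes.* Let $m=1$ and $I_1=\mathbb R$, and let $Y_1$ be uniform on $\{1/k,2/k,\dots,1\}$. Then $\kappa(\varepsilon)\asymp\sqrt\varepsilon+1/k$. Theorems 1 and 2 give

$$N_\infty(\varepsilon)\asymp\frac1\varepsilon+\frac1{(k\varepsilon)^2}$$

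with absolute constants. This reference outcome behaves like a continuous one down to the accuracy $k^{-2}$. The hard problems have finitely many scenarios in this case, but their number grows as $\varepsilon\to0$. Our lower bounds make no assertion about a fixed finite probability space.
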